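# Takahashi's split feasibility mapping and the limits of the shrinking projection method in $L_p$ and $\ell_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takahashi solved the split feasibility problem by a shrinking projection method that uses the data only through one mapping $T_r$, and asked whether the Hilbert space on which $T_r$ acts can be replaced by a Banach space. We show that in $L_p[0,1]$, $1<p<\infty$, $p\ne2$, no deterministic method that uses the data only through the mappings $T_r$ converges, even weakly, to a solution of every consistent problem. In $\ell_p$, a method with possibly nonconvex cuts converges strongly whenever $0<r\|A\|^2<p^p/(p-1)^{p-1}$. For weakly sequentially closed cuts determined by a point and its image, this constant is optimal. In dimension at least three, convex cuts determined in this way work only in Hilbert spaces.

*2020 Mathematics Subject Classification.* 47J25, 46B20, 46C15.

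*Key words and phrases.* Split feasibility problem, metric projection, shrinking projection method, lower bound, Lebesgue space.

## 1. Introduction

Let $E$ and $F$ be smooth, strictly convex and reflexive real Banach spaces, with duality mappings $J_E$ and $J_F$. Given nonempty closed convex sets $C\subset E$, $D\subset F$ and a nonzero bounded linear operator $A:E\to F$, the *split feasibility problem* [3] asks for a point of $S=C\cap A^{-1}D$. The problem is *consistent* if $S\neq\emptyset$. With $P_C$ and $P_D$ denoting metric projections, put

$$T_rx=P_C\bigl(x-rJ_E^{-1}A^*J_F(Ax-P_DAx)\bigr).\tag{1.1}$$

For a consistent problem and $r>0$, the fixed point set of $T_r$ is exactly $S$ [13, Lemma 3.1]. Building on the shrinking projection method of Takahashi, Takeuchi and Kubota [16], Takahashi obtained the following theorem.

**Theorem 1.1** ([13, Theorem 3.2]). *Consider a consistent problem in which $E$ is a Hilbert space and $F$ is uniformly convex with a Fréchet differentiable norm. Assume $0<r\|A\|^2\le2$ and $u_n\to u$ in $E$. Starting from $x_1\in E$ and $C_1=E$, define*

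$$\begin{cases}z_n=T_rx_n,\\ C_{n+1}=C_n\cap K(x_n,z_n),\\ x_{n+1}\text{ is a point of }C_{n+1}\text{ nearest to }u_{n+1},\end{cases}\tag{1.2}$$

*where the cuts are*

$$K(x,z)=\{w\in E:\|z-w\|\le\|x-w\|\}.\tag{1.3}$$

*Then $x_n\to P_Su$ strongly.*

After the proof, Takahashi asked whether $E$ may be a Banach space. Many convergence theorems for two Banach spaces are available, including [13, Theorem 3.3]; see also [6, 8, 10, 14, 15]. As far as we know, they all use more than the values of (1.1). Typically they use the point in (1.1) before it is projected onto $C$, or replace $P_C$ by a mapping adapted to a Bregman distance. On the negative side, Stiles [11] showed that outside Hilbert spaces the iterates of a product of two metric projections need not converge to the *nearest* common point; see also [1]. That result concerns one iteration and does not exclude other ways of using the product.

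In this paper we answer Takahashi's question by three theorems.

- In $L_p[0,1]$ with $1<p<\infty$ and $p\ne2$, every deterministic method that sees the data only through the mappings $T_r$ fails to converge weakly to a solution of some consistent problem. One can take $F=E$, $A=I$, and affine sets $C$ and $D$ (Theorem 3.3). Thus no choice of cuts, anchors or step sizes based on these values repairs Theorem 1.1.
- In $\ell_p$ with $1<p<\infty$, the scheme (1.2) with suitable cuts converges strongly to $P_Su$ for every consistent problem with
$$0<r\|A\|^2<\theta_p:=\frac{p^p}{(p-1)^{p-1}}$$
(Theorem 3.6).
- Within the scheme (1.2), the constant $\theta_p$ is optimal for weakly sequentially closed cuts. If $\dim E\ge3$, then closed convex cuts, and also the original cuts (1.3), work for all consistent problems only when $E$ is a Hilbert space (Theorem 3.8).

The first theorem uses a resisting oracle in the sense of Nemirovski and Yudin [9]. Its main ingredient is a problem whose solutions are all far from the origin, but which no finite set of evaluations distinguishes from a problem with a solution close to the origin.

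## 2. Preliminaries

All spaces are real, smooth, strictly convex and reflexive. We write $J$ for the duality mapping, which is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is a homogeneous, norm-to-weak\* continuous bijection onto the dual space. The distance from $x$ to a set $C$ is $d(x,C)$.

**Lemma 2.1** ([12]). *For a nonempty closed convex set $C$ and $z\in C$, we have $z=P_Cx$ if and only if $\langle z-w,J(x-z)\rangle\ge0$ for all $w\in C$.*

Always $1<p<\infty$, $q=p/(p-1)$ and $\psi(t)=|t|^{p-1}\operatorname{sgn}t$. In $L_p(\mu)$ we have $Jx=\|x\|^{2-p}\psi(x)$ for $x\ne0$, and $J$ is uniformly continuous on bounded sets. These spaces have the Kadec–Klee property: weak convergence together with convergence of the norms to the norm of the limit gives strong convergence.

Two cases of Lemma 2.1 in $L_p(\mu)$ will be used. If $C$ is a closed linear subspace and $z\in C$, then

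$$z=P_Cx\iff\int e\,\psi(x-z)\,d\mu=0\quad\text{for all }e\in C.\tag{2.1}$$

If $a\ne0$ and $D=\{x:\int x\psi(a)\,d\mu=\alpha\}$, then

$$P_Dx=x+\frac{\alpha-\int x\psi(a)\,d\mu}{\|a\|^p}\,a.\tag{2.2}$$

The next lemma is the partition form of Lyapunov's convexity theorem.

**Lemma 2.2** ([7]). *Let $G$ be an atomless probability space, let $V\subset L_1(G)$ be finite, and let $\pi_1,\dots,\pi_m$ be positive numbers with sum one. There is a measurable partition $G_1,\dots,G_m$ of $G$ such that $\int_{G_i}f=\pi_i\int_Gf$ for all $f\in V$ and all $i$.*

We also need two characterizations of Hilbert spaces, due to Kakutani and James. The second condition below is the symmetry of Birkhoff orthogonality.

**Lemma 2.3** ([5], [4]). *If $\dim E\ge3$, each of the following implies that $E$ is a Hilbert space:*

1. *every two-dimensional subspace is the range of a linear projection of norm one;*
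2. *for all $x,y\in E$, $\langle x,Jy\rangle=0$ implies $\langle y,Jx\rangle=0$.*

Finally, we specify the methods covered by the lower bound. When $F=E$ and $A=I$, formula (1.1) reads

$$T_r=P_C\bigl((1-r)I+rP_D\bigr).$$

We allow all $r\ge0$, so that both $T_0=P_C$ and $T_1=P_CP_D$ are available. A *deterministic method* on $E$ is a sequence of mappings $M_n:E^{n-1}\to E\times E\times[0,\infty)$, independent of $C$ and $D$. On a pair $(C,D)$ it generates

$$(x_n,y_n,r_n)=M_n(z_1,\dots,z_{n-1}),\qquad z_n=T_{r_n}y_n,\tag{2.3}$$

and its output is $\{x_n\}$. No continuity or computability is required of $M_n$. Starting points and anchors are part of the method. Any finite number of evaluations per iteration is covered by repeating outputs.

An *affine pair* $(C,D)$ consists of a closed linear subspace $C$ and a closed affine subspace $D$ with $C\cap D\neq\emptyset$.

## 3. Main results

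We begin with the lower bound, which rests on two lemmas. The first is the only place where $p\ne2$ is used in its proof.

**Lemma 3.1.** *Let $p\ne2$ and $\varepsilon>0$. There are real numbers $\beta_1,\dots,\beta_4$, positive numbers $\pi_1,\dots,\pi_4$ with sum one, and $\kappa>0$ such that, with*

$$c=\sum_{i=1}^4\pi_i\psi(1+\beta_i),\qquad N=\sum_{i=1}^4\pi_i|1+\beta_i|^p,$$

*the following hold:*

(a) $\pi_1\psi(\beta_1)+\pi_2\psi(\beta_2)=\pi_3\psi(\beta_3)+\pi_4\psi(\beta_4)=0$;

(b) $0<c<1<N$;

(c) $\kappa\bigl(\pi_1\psi(1+\beta_1)+\pi_2\psi(1+\beta_2)\bigr)=c$ *and* $\kappa(\pi_1+\pi_2)^{1/p}\le\varepsilon$.

*Proof.* For $t>1$ put

$$m(t)=\frac{\psi(1+t)+\psi(1-t)}2=\frac{(t+1)^{p-1}-(t-1)^{p-1}}2>0.$$

Then $m(t)/t^{p-2}\to p-1$ as $t\to\infty$.

Suppose $p<2$. Then $\delta=m(t)$ tends to zero. Take

$$\beta=(0,0,t,-t),\qquad \pi=\Bigl(\frac\delta2,\frac\delta2,\frac{1-\delta}2,\frac{1-\delta}2\Bigr),\qquad\kappa=2-\delta.$$

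We have $c=\delta(2-\delta)$ and $N\ge(1-\delta)(t-1)^p$. So (a)–(c) hold for large $t$.

Suppose $p>2$. For $s>0$ put $\lambda=(1+(2s)^{p-1})^{-1}$. Then $(1-\lambda)\psi(-1/2)+\lambda\psi(s)=0$, and

$$c_0:=(1-\lambda)\psi(1/2)+\lambda\psi(1+s)=\frac{s^{p-1}+(1+s)^{p-1}}{1+(2s)^{p-1}}$$

tends to $2^{2-p}<1$ as $s\to\infty$. Fix $s$ with $c_0<1$, and put $\sigma=(1-c_0)/2$. Now $\delta=\sigma/m(t)$ tends to zero as $t\to\infty$. Take

$$\beta=\Bigl(t,-t,-\frac12,s\Bigr),\qquad\pi=\Bigl(\frac\delta2,\frac\delta2,(1-\delta)(1-\lambda),(1-\delta)\lambda\Bigr).$$

Then $c=\sigma+(1-\delta)c_0<1$, and we put $\kappa=c/\sigma<1/\sigma$. Since $N\ge\delta(t-1)^p\to\infty$, again (a)–(c) hold for large $t$. □

**Lemma 3.2.** *Let $p\ne2$ and $X=L_p(G\cup G')$, where $G$ and $G'$ are disjoint atomless sets of measure one. For any $R,\varepsilon>0$ there are an affine pair $(C^0,D^0)$ in $X$, with mappings $T_r^0$, and a number $\eta>0$ with the following properties.*

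1. *We have $d(0,C^0\cap D^0)=R$. If $\|x\|\le R/2$, then $d(x,C^0)+d(x,D^0)\ge\eta$.*
2. *For every finite $V\subset X$ there is an affine pair $(C^V,D^V)$, with mappings $T_r^V$, such that $d(0,C^V\cap D^V)\le\varepsilon$ and*
$$T_r^Vx=T_r^0x\qquad\text{for all }x\in V,\ r\ge0.$$
3. *Both $\|T_r^0x\|$ and $\|T_r^Vx\|$ are at most $2(1+r)(\|x\|+\varepsilon)$, for all $x\in X$ and $r\ge0$.*

*Proof.* Apply Lemma 3.1 with $\varepsilon/R$ in place of $\varepsilon$. By (b), we may define $\gamma>0$ and $L$ by

$$\gamma^q=\frac{N-c}{c-c^q},\qquad L=1+\gamma^q.$$

This choice gives

$$N+(c\gamma)^q=cL.\tag{3.1}$$

Put $\ell(x)=\int_Gx+\gamma\int_{G'}x$ and

$$C^0=\{x:x=0\text{ on }G'\},\qquad D^0=\{x:\ell(x)=R\}.$$

Every $w\in C^0\cap D^0$ satisfies $\|w\|\ge\int_Gw=R$, with equality for $w=R1_G$. The functional $\ell$ has norm $L^{1/q}\ge\gamma$. Hence, for $\|x\|\le R/2$,

$$\frac R2\le R-\int_Gx=R-\ell(x)+\gamma\int_{G'}x\le L^{1/q}\bigl(d(x,D^0)+d(x,C^0)\bigr).$$

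This proves (1).

Let $a^0=1_G+\gamma^{q-1}1_{G'}$. Then $\ell(x)=\int x\psi(a^0)$ and $\|a^0\|^p=L$. With $\tau(x)=(R-\ell(x))/L$, formula (2.2) gives $P_{D^0}x=x+\tau(x)a^0$. Since $P_{C^0}$ is multiplication by $1_G$,

$$T_r^0x=(x+r\tau(x))1_G.\tag{3.2}$$

Now let $V$ be finite. Apply Lemma 2.2 to the constant function $1$ and the restrictions to $G$ of the elements of $V$. With the resulting partition, put $b=\sum_i\beta_i1_{G_i}$. For $x\in V\cup\{1_G\}$ we obtain

$$\int_Gx\psi(b)=0,\qquad\int_Gx\psi(1+b)=c\int_Gx.\tag{3.3}$$

Define $a=(1+b)1_G+(c\gamma)^{q-1}1_{G'}$ and

$$C^V=\Bigl\{x\in C^0:\int_Gx\psi(b)=0\Bigr\},\qquad D^V=\Bigl\{x:\int x\psi(a)=cR\Bigr\}.$$

Since $G_i$ has measure $\pi_i$, conditions (a) and (c) show that $R\kappa1_{G_1\cup G_2}$ belongs to $C^V\cap D^V$ and has norm at most $\varepsilon$.

Let $x\in V$. By (3.3), $\int x\psi(a)=c\ell(x)$, and by (3.1), $\|a\|^p=cL$. The factor $c$ cancels in (2.2), so $P_{D^V}x=x+\tau(x)a$. Put

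$$y=x+r\tau(x)a,\qquad z=(x+r\tau(x))1_G.$$

Then $z\in C^V$ by (3.3), and $y-z=r\tau(x)b$ on $G$. Every $e\in C^V$ vanishes on $G'$, so

$$\int e\,\psi(y-z)=\psi(r\tau(x))\int_Ge\,\psi(b)=0.$$

By (2.1), $T_r^Vx=P_{C^V}y=z$. Comparison with (3.2) proves (2).

Finally, $\|P_{C^V}y\|\le2\|y\|$ and $\|P_{D^V}x-x\|\le\|x\|+\varepsilon$ for all $x,y\in X$. These give (3) for $T_r^V$. Taking $V=\{x\}$ gives it for $T_r^0$. □

**Theorem 3.3.** *Let $p\ne2$ and $E=L_p(\mu)$, where $\mu$ is $\sigma$-finite and not purely atomic. For every deterministic method on $E$, the following hold.*

(i) *There is an affine pair $(C,D)$ for which either $\{x_n\}$ is unbounded, or*

$$\liminf_{n\to\infty}\bigl(d(x_n,C)+d(x_n,D)\bigr)>0$$

*and no weak cluster point of $\{x_n\}$ lies in $C\cap D$. In particular, $\{x_n\}$ does not converge weakly to a point of $C\cap D$.*

(ii) *There is an affine pair with $d(0,C\cap D)\le1$ for which $\{x_n\}$ does not converge strongly to a point of $C\cap D$.*

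*Proof.* Choose pairwise disjoint atomless sets $G_k,G_k'$, $k\ge1$, of finite positive measure. Multiplying $\mu$ by a constant on each of them changes $E$ only by a linear isometry, so we may assume that they have measure one. Call $\Omega_k=G_k\cup G_k'$ the $k$th block, and write $x^{(k)}$ for the restriction of $x$ to it.

Put $R_k=k$ for (i) and $R_k=1/2$ for (ii). In both cases put $\varepsilon_k=2^{-k-1}$. Initially, the $k$th block carries the pair $(C_k^0,D_k^0)$ given by Lemma 3.2 for $R_k$ and $\varepsilon_k$. Let $\eta_k$ be the corresponding constant.

We construct vectors $z_n$ and indices $k_n\le n$, starting with $k_1=1$. Step $n$ has three parts.

1. Put $(x_n,y_n,r_n)=M_n(z_1,\dots,z_{n-1})$. For each $k$, let $z_n^{(k)}$ be the image of $y_n^{(k)}$ under the mapping $T_{r_n}$ of the pair currently carried by $\Omega_k$. Outside the blocks put $z_n=y_n$. By Lemma 3.2(3), $z_n\in E$.
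2. If
$$\|x_n^{(k_n)}\|\ge R_{k_n}/2,\tag{3.4}$$
put $k_{n+1}=n+1$. Otherwise put $k_{n+1}=k_n$.
3. For every $k\le n$ with $k\ne k_{n+1}$ whose pair has not yet been replaced, replace it by the pair of Lemma 3.2(2) for $V=\{y_1^{(k)},\dots,y_n^{(k)}\}$.

Each pair is replaced at most once. Let $(C_k',D_k')$ be the final pair on $\Omega_k$, and define

$$C=\{x\in E:x^{(k)}\in C_k'\text{ for all }k\},\qquad D=\{x\in E:x^{(k)}\in D_k'\text{ for all }k\}.$$

The $k$th pair is never replaced precisely when $k_{n+1}=k$ for all $n\ge k$. This happens for at most one $k$. Such a block has a solution of norm $R_k$, and every other block $\Omega_j$ has one of norm at most $\varepsilon_j$. The sum of these solutions lies in $C\cap D$. Thus $(C,D)$ is an affine pair, and in case (ii) we have $d(0,C\cap D)\le1$.

The $p$th power of the norm is additive over disjoint sets. Hence $P_C$ and $P_D$ act separately on each block and as the identity outside the blocks. A replacement preserves all values computed before it, and all later values are computed from the final pair. Therefore $z_n=T_{r_n}y_n$ for the pair $(C,D)$ and every $n$. By induction, $\{x_n\}$ is the output of the method on $(C,D)$.

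Suppose that (3.4) holds infinitely often. Then $k_n\to\infty$. In case (i), $\{x_n\}$ is unbounded. In case (ii), it has no strong limit $x$, because such a limit would give

$$\|x_n^{(k_n)}\|\le\|x_n-x\|+\|x^{(k_n)}\|\to0.$$

Suppose that (3.4) holds only finitely often. The nondecreasing sequence $\{k_n\}$ then has a final value $k$, which it first takes at $n=k$. So the $k$th pair is never replaced, and $\|x_n^{(k)}\|<R_k/2$ for all $n\ge k$. Lemma 3.2(1) gives

$$d(x_n,C)+d(x_n,D)\ge\eta_k\qquad(n\ge k).$$

Moreover, every weak cluster point $x$ satisfies $\|x^{(k)}\|\le R_k/2$, while every $w\in C\cap D$ satisfies $\|w^{(k)}\|\ge R_k$. This proves both assertions. □

We next show that the assumption on $\mu$ cannot be dropped. The following lemma describes what one value of $T_r$ reveals about the solutions.

**Lemma 3.4.** *Let $\theta>0$. For $a,h,v\in E$ consider the inequalities*

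$$\langle h,Ja\rangle\ge\frac{\|a\|^2}\theta,\qquad\langle v-h,J(a-v)\rangle\ge0.\tag{3.5}$$

1. *If $0<r\|A\|^2\le\theta$, $w\in S$ and $x\in E$, then (3.5) holds for*
$$a=-rJ_E^{-1}A^*J_F(Ax-P_DAx),\qquad h=w-x,\qquad v=T_rx-x.$$
*Moreover, $\langle h,Ja\rangle\ge r\,d(Ax,D)^2$.*
2. *If $a\ne0$ and (3.5) holds, there is a problem with $F=\mathbb R$ and $\|A\|=1$ such that $T_\theta0=v$ and $h\in S$.*

*Proof.* (1) Put $\rho=d(Ax,D)$. Lemma 2.1 for $P_D$ gives

$$\langle h,Ja\rangle=r\langle Ax-Aw,J_F(Ax-P_DAx)\rangle\ge r\rho^2.$$

Since $\|a\|\le r\|A\|\rho$, we have $r\rho^2\ge\|a\|^2/\theta$. The second inequality in (3.5) is Lemma 2.1 for $x+v=P_C(x+a)$.

(2) Take

$$Ax=\frac{\langle x,Ja\rangle}{\|a\|},\qquad D=[\|a\|/\theta,\infty),\qquad C=\{x:\langle v-x,J(a-v)\rangle\ge0\}.$$

Then (3.5) says that $h\in S$. Substitution in (1.1) gives $T_\theta0=P_Ca$, which equals $v$ by Lemma 2.1. □

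In $\ell_p$ the unknown vector $a$ can be eliminated from (3.5) one coordinate at a time. For $0<\theta<\theta_p$ and real $h,v$, define

$$\varphi(h,v)=\sup_{a\in\mathbb R}\Bigl\{h\psi(a)+(v-h)\psi(a-v)-\frac{|a|^p}\theta\Bigr\},$$

and for $x,z\in\ell_p$ put

$$K_\theta(x,z)=\Bigl\{w\in\ell_p:\sum_i\varphi(w_i-x_i,z_i-x_i)\ge0\Bigr\}.\tag{3.6}$$

The same definition applies in $\ell_p^m$. For $p=2$ we have $\varphi(h,v)=hv-(1-\theta/4)v^2$. Thus for $p=\theta=2$ the cuts (3.6) are exactly Takahashi's cuts (1.3).

**Lemma 3.5.** *Let $E=\ell_p$ or $\ell_p^m$, and let $0<\theta<\theta_p$.*

1. *The series in (3.6) converges absolutely, and $K_\theta(x,z)$ is weakly sequentially closed.*
2. *There is $B=B(p,\theta)$ such that $\|z-x\|\le B\|w-x\|$ whenever $w\in K_\theta(x,z)$.*
3. *If $0<r\|A\|^2\le\theta$, then $S\subset K_\theta(x,T_rx)$ for every $x$.*

*Proof.* For $(h,v)$ in a bounded set, the expression defining $\varphi$ tends uniformly to $-\infty$ as $|a|\to\infty$. So the supremum is attained and $\varphi$ is continuous. Also

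$$\varphi(th,tv)=|t|^p\varphi(h,v)\quad(t\in\mathbb R),\qquad\varphi(h,0)=0.$$

On $(1,\infty)$, the function $(a-1)^{p-1}/a^p$ attains its maximum $1/\theta_p$ at $a=p$. Hence $\psi(a-1)-|a|^p/\theta<0$ for $a>1$. This is also true for $a\le1$, so $\alpha:=-\varphi(0,1)/2$ is positive.

We claim that there are constants $B_0$ and, for each $\varepsilon>0$, $B_\varepsilon$ such that

$$|\varphi(h,v)|\le\varepsilon|h|^p+B_\varepsilon|v|^p,\qquad\varphi(h,v)\le B_0|h|^p-\alpha|v|^p.\tag{3.7}$$

By homogeneity it suffices to consider the compact set $|h|^p+|v|^p=1$. The first inequality holds near $(\pm1,0)$ by continuity. Elsewhere $|v|$ is bounded below, so it holds for large $B_\varepsilon$. Likewise the second holds near $(0,\pm1)$, and elsewhere for large $B_0$.

The first inequality is of the kind used by Brezis and Lieb [2]. It gives

$$\sum_{i>j}|\varphi(w_i-x_i,z_i-x_i)|\le\varepsilon\|w-x\|^p+B_\varepsilon\sum_{i>j}|z_i-x_i|^p.$$

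Thus the series converges absolutely, and uniformly for $w$ in bounded sets. Its terms are weakly continuous in $w$, and (1) follows. Summing the second inequality in (3.7) gives (2) with $B=(B_0/\alpha)^{1/p}$.

For (3), let $w\in S$ and take $a,h,v$ from Lemma 3.4(1). By the formula for $J$, (3.5) gives

$$\sum_ih_i\psi(a_i)\ge\frac1\theta\sum_i|a_i|^p,\qquad\sum_i(v_i-h_i)\psi(a_i-v_i)\ge0.$$

Adding these and using the definition of $\varphi$, we obtain $\sum_i\varphi(h_i,v_i)\ge0$. □

**Theorem 3.6.** *Let $E=\ell_p$ or $\ell_p^m$, and let $F$ be smooth, strictly convex and reflexive. Suppose that $S\ne\emptyset$, $u_n\to u$, and*

$$0<r\|A\|^2\le\theta<\frac{p^p}{(p-1)^{p-1}}.$$

*For any $x_1\in E$, the scheme (1.2) with $C_1=E$ and $K=K_\theta$ is well defined. For every choice of the nearest points, $x_n\to P_Su$ strongly.*

*Proof.* By Lemma 3.5, each $C_n$ contains $S$ and is weakly sequentially closed. Nearest points therefore exist by reflexivity. Put $s=P_Su$. For $n\ge2$,

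$$\|x_n-u_n\|\le\|s-u_n\|,\tag{3.8}$$

so $\{x_n\}$ is bounded. It suffices to show that every weakly convergent subsequence converges strongly to $s$. Take such a subsequence, with weak limit $w$. All limits below are along it.

The sets $C_n$ decrease, so $w$ belongs to all of them. Hence $\|x_n-u_n\|\le\|w-u_n\|$ for $n\ge2$, and $\limsup\|x_n-u\|\le\|w-u\|$. Weak lower semicontinuity of the norm and the Kadec–Klee property give $x_n\to w$.

Since $w\in K_\theta(x_n,z_n)$, Lemma 3.5(2) shows that $v_n=z_n-x_n\to0$. As $z_n\in C$, we get $w\in C$.

Put $h_n=s-x_n$, and let $a_n$ be the vector of Lemma 3.4(1) at $x_n$. By (3.5), $\|a_n\|\le\theta\|h_n\|$, so $\{a_n\}$ is bounded. The same lemma gives

$$r\,d(Ax_n,D)^2\le\langle h_n,Ja_n\rangle\le\langle h_n,Ja_n-J(a_n-v_n)\rangle+\langle v_n,J(a_n-v_n)\rangle.$$

The right side tends to zero because $J$ is uniformly continuous on bounded sets. Thus $Aw\in D$ and $w\in S$. By (3.8), $\|w-u\|\le\|s-u\|$, and so $w=s$. □

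**Corollary 3.7.** *For a $\sigma$-finite measure $\mu$ and $E=L_p(\mu)$, the following are equivalent:*

1. *some deterministic method converges weakly to a point of $C\cap D$ for all closed convex $C,D$ that intersect;*
2. *for each $u\in E$, some deterministic method converges strongly to $P_{C\cap D}u$ for all such $C,D$;*
3. *$p=2$, or $\mu$ is purely atomic.*

*Proof.* Clearly (2) implies (1), and (1) implies (3) by Theorem 3.3. If $p=2$, Theorem 1.1 gives (2). If $\mu$ is purely atomic, then $E$ is isometric to $\ell_p$ or $\ell_p^m$. Since $\theta_p>p>1$, Theorem 3.6 with $r=\theta=1$ and a fixed selection of nearest points gives (2). □

It remains to see how far Theorem 3.6 can be improved within the scheme (1.2). A *cutting rule* assigns a closed set $K(x,z)\subset E$ to every pair $(x,z)$. We call it *$\theta$-admissible* if the following holds for every consistent problem with $F=\mathbb R$, $\|A\|=1$ and $r=\theta$: for all $x_1,u\in E$, the scheme (1.2) with $C_1=E$ and $u_n=u$ converges strongly to $P_Su$ for some choice of nearest points. This asks less than Theorems 1.1 and 3.6 provide.

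**Theorem 3.8.** *Let $\theta>0$, and let $K$ be a $\theta$-admissible cutting rule on a smooth, strictly convex and reflexive space $E$.*

(i) *If $E=\ell_p$ and the values of $K$ are weakly sequentially closed, then $\theta<\theta_p$.*

(ii) *If $\dim E\ge3$ and the values of $K$ are convex, then $E$ is a Hilbert space.*

(iii) *If $\dim E\ge3$ and $K$ is given by (1.3), then $E$ is a Hilbert space.*

*Proof.* We first derive three properties of $K$. The first is

$$a\ne0\text{ and (3.5)}\quad\Longrightarrow\quad h\in K(0,v).\tag{3.9}$$

Indeed, run the scheme on the problem of Lemma 3.4(2), with $x_1=0$ and $u=h$. The points $x_n$, $n\ge2$, lie in the closed set $K(0,v)$ and converge to $h$.

The second is

$$0\notin K(0,v)\qquad(v\ne0).\tag{3.10}$$

Lemma 3.4(2) with $a=v$ and $h=v/\theta$ gives a consistent problem with $T_\theta0=v$, so that $0\notin S$. If $0\in K(0,v)$, the scheme with $x_1=u=0$ would remain at $0$ forever.

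The third is the following. If $\langle e,Ja\rangle>0$, and either $b=0$ or $\langle e,Jb\rangle>0$, then

$$te\in K(0,a+b)\quad\text{for all large }t.\tag{3.11}$$

This follows from (3.9), since (3.5) holds for $v=a+b$ and $h=te$ when $t$ is large.

(i) Suppose $\theta\ge\theta_p$, and fix $0<\delta<1$. Let $\{e_n\}$ be the unit vectors. For $n\ge2$ and $s>0$, put

$$v=e_1,\qquad a=pe_1+se_n,\qquad h=\delta e_1+(1-\delta)\Bigl(\frac{p-1}s\Bigr)^{p-1}e_n.$$

Then $\langle v-h,\psi(a-v)\rangle=0$, and

$$\langle h,\psi(a)\rangle=\delta p^{p-1}+(1-\delta)(p-1)^{p-1}>(p-1)^{p-1}\ge\frac{p^p}\theta.$$

Since $\|a\|^p=p^p+s^p$, (3.5) holds for a small $s$ independent of $n$. Thus $h\in K(0,e_1)$. Letting $n\to\infty$ gives $\delta e_1\in K(0,e_1)$. Letting $\delta\to0$ contradicts (3.10).

(ii) Let $v\ne0$. By (3.10), some $f\in E^*$ is positive on $K(0,v)$. By (3.11) with $b=0$, we have $f(e)>0$ whenever $\langle e,Jv\rangle>0$. So $f$ is a positive multiple of $Jv$. For linearly independent $a,b$, another application of (3.11) now gives

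$$\langle e,Ja\rangle>0,\ \langle e,Jb\rangle>0\quad\Longrightarrow\quad\langle e,J(a+b)\rangle>0.\tag{3.12}$$

The functionals $Ja$ and $Jb$ are linearly independent, because $J$ is homogeneous and injective. Thus $Z=\ker Ja\cap\ker Jb$ has codimension two, and both functionals are positive at some $e_0$. Applying (3.12) to $e_0+tz$, for $z\in Z$ and all real $t$, shows that $J(a+b)$ vanishes on $Z$.

Replacing $a$ and $b$ by nonzero multiples leaves $Z$ unchanged. Hence $Jy$ vanishes on $Z$ for every $y\in Y=\operatorname{span}\{a,b\}$, and

$$\|y\|^2=\langle y+z,Jy\rangle\le\|y+z\|\,\|y\|\qquad(y\in Y,\ z\in Z).$$

It follows that $E=Y\oplus Z$ and that the projection onto $Y$ along $Z$ has norm one. Lemma 2.3(1) applies.

(iii) If $\langle e,Jv\rangle>0$, then (3.11) gives $\|te-v\|\le t\|e\|$ for large $t$. Therefore

$$t\|e\|^2-\langle v,Je\rangle=\langle te-v,Je\rangle\le t\|e\|^2,$$

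that is, $\langle v,Je\rangle\ge0$. Now suppose that $v\neq0$ and $\langle e,Jv\rangle=0$. Apply the preceding conclusion to $\pm e+\varepsilon v$ and let $\varepsilon\downarrow0$. By the norm-to-weak\* continuity of $J$, we get $\langle v,Je\rangle=0$. Lemma 2.3(2) applies. □

Since $\theta_p\to1$ as $p\downarrow1$, Theorem 3.8(i) shows that weakly sequentially closed cuts cannot retain the full range $r\|A\|^2\le2$ of Theorem 1.1 for $p$ near $1$. Theorem 3.6 retains it whenever $\theta_p>2$, in particular for $p\ge4/3$.

The obstruction in Theorem 3.3 comes from composing the projections. If $P_C$ and $P_D$ can be evaluated separately, one may cut with the two half-spaces

$$\{w:\langle Px_n-w,J(x_n-Px_n)\rangle\ge0\},\qquad P\in\{P_C,P_D\}.$$

Each contains $C\cap D$, and its points satisfy $\|x_n-Px_n\|\le\|x_n-w\|$. The argument for Theorem 3.6 then gives strong convergence in every $L_p(\mu)$. So in $L_p[0,1]$ with $p\ne2$, evaluations of $P_C$ and $P_D$ suffice for a deterministic method, while evaluations of $P_C$ and $P_CP_D$ do not. Theorem 3.3 does not cover randomized methods or methods given a complete description of $C$, and we leave those cases open.
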